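\documentclass[reqno,oneside]{amsart}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\usepackage{amssymb,cite}
\newcommand{\R}{\mathbb{R}}

\title[]{The Tightest Lower Bounds for the Gaussian $\boldsymbol{Q}$-function by Sums of Shifted Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lower bounds for the Gaussian $Q$-function on $x\ge0$ are studied in the form of a sum of $N$ Gaussian functions with nonnegative weights and arbitrary orders and centers. We prove that every such bound is dominated pointwise by one whose $N$ terms all have order $1/2$. We also prove that the smallest achievable maximum gap on $x\ge0$ lies between two constant multiples of $H^{2N}=(86.28\ldots)^{-N}$, where $H$ is Halphen's constant. With all centers at the origin, the gap decays at best root-exponentially. The proofs count zeros of Gaussian convolutions and compare the gap with the singular values of a Hankel operator.
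\end{abstract}

\section{Introduction}

Let $\phi(x)=e^{-x^2/2}/\sqrt{2\pi}$. The Gaussian $Q$-function is the tail integral
\[ Q(x)=\int_x^\infty\phi(t)\,dt, \quad x\in\R. \]
In error-rate analysis it is often replaced by a Gaussian function, which is easier to raise to a power and to average. C\^ot\'e, Psaromiligkos, and Gross~\cite{Cote} gave a family of Chernoff-type lower bounds $Q(x)\ge\alpha e^{-\beta x^2}$. They noted that the tightest upper bound of this form is known, with $\alpha=\beta=1/2$~\cite{Chang}, and that a corresponding limit for lower bounds was lacking.

This note determines how far such lower bounds can be improved by using several Gaussian functions and letting their centers move. We consider
\begin{equation}\label{EQ:S}
S(x)=\sum_{j=1}^N\alpha_je^{-\beta_j(x-c_j)^2},
\end{equation}
with weights $\alpha_j\ge0$, orders $\beta_j\ge0$, and centers $c_j\in\R$. Products and powers of such sums are again Gaussian sums. We find that the order $1/2$ is always the best choice. We also find that, up to an overall constant, each additional term divides the smallest gap on $x\ge0$ by $H^{-2}=86.28\ldots$. Here $H=1/9.28902\ldots$ is Halphen's constant, which governs rational approximation of $e^{-y}$ on the half-line~\cite{Gonchar,Aptekarev}.

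The closest earlier bounds are of two kinds. Sums with all $c_j=0$ were introduced by Chiani et al.~\cite{Chiani}, and Tanash and Riihonen~\cite{Tanash} computed their minimax coefficients numerically for $N\le25$. Such sums cannot converge geometrically (Remark~\ref{Rem:centered}). A single shifted term was fitted to $Q$ by L\'opez-Ben\'itez and Casadevall~\cite{Lopez}, and Mastin and Jaillet~\cite{Mastin} proved the one-term bound $Q(x)\ge\frac12e^{-x^2/2-\sqrt{2/\pi}\,x}$ for $x\ge0$. For Gaussian sums with all parameters free, Darrow~\cite{Darrow} recently found sharp root-exponential rates for targets with singularities or algebraic tails, neither of which $Q$ has. We know of no earlier determination of the rate for~(\ref{EQ:S}).

Several of our tools are borrowed. The heat-flow count in Lemma~\ref{Lem:heat} is the argument of Kalai, Moitra, and Valiant~\cite{Kalai}. Lemma~\ref{Lem:level} rests on generalized Gaussian quadrature~\cite{Karlin}, which is also used in~\cite{Darrow}, and Lemma~\ref{Lem:root} adapts a standard argument on widths of totally positive kernels~\cite{Pinkus}. Hankel singular values were applied to Halphen's problem by Magnus~\cite{Magnus}, and Jiang~\cite{Jiang} used its rational approximants to expand the Gaussian kernel in complex exponentials. The exact order, with no power of $N$, comes from a squaring inequality (Lemma~\ref{Lem:square}) that we have not seen elsewhere.

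The next section states and proves the two results.

\section{Main Results}

We call
\[ P(x)=\sum_{j=1}^Nw_j\,\phi(x+u_j), \quad w_j\ge0, \quad u_j\ge0, \]
an $N$-term \emph{standard sum}. It has the form (\ref{EQ:S}) with every order equal to $1/2$.

\begin{theorem}\label{Thm:order}
Let $N\ge1$, and let $I$ be $[0,\infty)$ or $\R$. If a sum $S$ of the form \textup{(\ref{EQ:S})}, with nonnegative weights, satisfies $S\le Q$ on $I$, then there is an $N$-term standard sum $P$ such that
\[ S\le P \ \text{ on } I \qquad\text{and}\qquad P\le Q \ \text{ on } \R. \]
\end{theorem}

The \emph{gap} of a lower bound $S$ is $\sup_{x\ge0}(Q(x)-S(x))$. Let $\Delta_N$ be the infimum of the gap over all sums (\ref{EQ:S}) with nonnegative weights that satisfy $S\le Q$ on $[0,\infty)$.

\begin{theorem}\label{Thm:rate}
There is an absolute constant $C>0$ such that, for all $N\ge1$,
\[ C\,H^{2N}\le\Delta_N\le16\,H^{2N-2}. \]
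For all sufficiently large $N$ one may take $C=1/140$. The infimum $\Delta_N$ is attained by a standard sum that lies below $Q$ on all of $\R$.
\end{theorem}

For example, five terms suffice for a gap below $3\times10^{-7}$, and ten for a gap below $10^{-16}$. The proof does not give the coefficients in closed form, and it does not decide whether $\Delta_N/H^{2N}$ converges.

\subsection{Proof of Theorem~\ref{Thm:order}}
Let $\phi_v$ be the centered normal density of variance $v$. By a \emph{measure} we mean a real signed measure on $\R$ made up of a bounded density and finitely many atoms. We write
\[ G\mu(x)=\int\phi(x+u)\,d\mu(u), \]
and we let $\ell_A$ be Lebesgue measure on $A$. Thus $G\ell_\R=1$ and $G\ell_{[0,\infty)}=Q$. For $X>0$, put
\[ Q_X(x)=G\ell_{[0,X]}(x)=Q(x)-Q(x+X). \]
The first lemma is Laguerre's rule of signs.

\begin{lemma}\label{Lem:sign}
Let $\mu\ne0$ be a measure. Let $p\neq0$ be a real polynomial of degree $n$ with only real roots, such that $p\mu\ge0$. Then $G\mu$ and $\phi_v*\mu$ each have at most $n$ real zeros, counted with multiplicity. In particular, they have at most $m-1$ zeros if $\mu$ consists of $m$ atoms.
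\end{lemma}

\begin{proof}
We have $G\mu(x)=(\phi*\mu)(-x)$ and $(\phi_v*\mu)(x)=\phi_v(x)L(x/v)$, where
\[ L(t)=\int e^{ty-y^2/(2v)}\,d\mu(y). \]
If $p\mu\ne0$, then $p(\frac{d}{dt})L$ is positive everywhere. By Rolle's theorem, each linear factor of $p(\frac d{dt})$ lowers the number of real zeros by at most one, so $L$ has at most $n$ zeros. If $\mu$ consists of $m$ atoms, this applies with a polynomial of degree $m-1$ that vanishes at all atoms but one. Finally, if $p\mu=0$, then $\mu$ consists of at most $n$ atoms.
\end{proof}

\begin{lemma}\label{Lem:heat}
Let $S$ be as in \textup{(\ref{EQ:S})}, with real weights and all $\beta_j\ge1/2$. Let $P$ be a standard sum with any number of terms, and let $\eta>0$. Then $S-P-\eta$ changes sign at most $2N$ times on $\R$.
\end{lemma}

\begin{proof}
Write $S(x)=\sum_ja_j\phi_{v_j}(x-c_j)$, where $v_j=1/(2\beta_j)\le1$. Strict signs at finitely many points survive a small change of the $v_j$, so we may assume that $1>v_1>\dots>v_N>0$. Put $v_{N+1}=0$ and, for $1\le k\le N+1$,
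\[ F_k(x)=-\eta-\sum_iw_i\,\phi_{1-v_k}(x+u_i)+\sum_{j<k}a_j\,\phi_{v_j-v_k}(x-c_j). \]
Then $F_1<0$, $F_{N+1}=S-P-\eta$, and
\[ F_{k+1}=\phi_{v_k-v_{k+1}}*\bigl(F_k(y)\,dy+a_k\delta_{c_k}\bigr). \]
Suppose that $F_k$ has at most $2k-2$ zeros. There is then a polynomial $p$ of degree at most $2k-2$, with roots at the sign changes of $F_k$, such that $pF_k\ge0$. The polynomial $(y-c_k)^2p(y)$ also annihilates the atom at $c_k$. By Lemma~\ref{Lem:sign}, $F_{k+1}$ has at most $2k$ zeros, and the claim follows by induction.
\end{proof}

The next lemma constructs standard sums whose errors have equal peaks.

\begin{lemma}\label{Lem:level}
Let $N\ge1$, $X>0$, $k\in\{1,2\}$, and $m=2N/k$. Let $d$ be positive and continuous on $[a,b]$, where $a<b$. There exist a measure $\nu=\sum_{j=1}^Nw_j\delta_{u_j}$ with $w_j>0$ and $0<u_1<\dots<u_N<X$, points $a=z_0<z_1<\dots<z_{m+1}=b$, and a number $M>0$, such that $f=Q_X-G\nu$ has the following properties.
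\begin{enumerate}
\item Its real zeros are $z_1,\dots,z_m$, each of multiplicity $k$, and it is positive outside $[z_1,z_m]$.
\item The maximum of $|f|/d$ on $[z_i,z_{i+1}]$ equals $M$ for each $i=0,\dots,m$.
\end{enumerate}
\end{lemma}

\begin{proof}
First fix any $a\le z_1\le\dots\le z_m\le b$. Count each point $k$ times, adding multiplicities when points coincide. With $\lambda=\ell_{[0,X]}-\nu$, we have
\[ f(x)/\phi(x)=\int e^{-xu-u^2/2}\,d\lambda(u). \]
So $f$ has these $2N$ zeros exactly when $\lambda$ annihilates the functions $u^re^{-zu-u^2/2}$, where $z$ is one of the points and $r$ is less than its multiplicity. These $2N$ functions form a Chebyshev system. For any Chebyshev system of $2N$ continuous functions on $[0,X]$, there is an exact quadrature rule with $N$ interior nodes and positive weights~\cite[Ch.~II]{Karlin}. This supplies $\nu$.

Lemma~\ref{Lem:sign}, with $p=\prod_j(u-u_j)^2$, shows that $f$ has no further zeros. Since $u_1>0$, we have $f(x)>0$ for large $x$. The number of zeros is even, so $f>0$ to the left of $z_1$ as well.

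No other measure with at most $N$ atoms gives the same zeros. Indeed, the difference of two such measures has at most $2N$ atoms, while its image under $G$ has $2N$ zeros, so it vanishes by Lemma~\ref{Lem:sign}. Moreover, $f(a)\ge0$ bounds the mass of $\nu$ uniformly in the $z_i$. If the points converge, then every weak limit of the measures $\nu$ has at most $N$ atoms and gives the limiting zeros, by Hurwitz's theorem. Uniqueness therefore shows that $\nu$ depends continuously on the $z_i$.

Let $M_i$ be the maximum of $|f|/d$ on $[z_i,z_{i+1}]$. It is continuous in the points, and it vanishes exactly when $z_i=z_{i+1}$. Hence
\[ \Bigl(\frac{z_{i+1}-z_i}{b-a}\Bigr)_{i=0}^m\longmapsto\Bigl(\frac{M_i}{M_0+\dots+M_m}\Bigr)_{i=0}^m \]
is a continuous map of a simplex to itself that carries each face into itself. Such a map is onto, by a standard consequence of Brouwer's theorem. A preimage of the barycenter has all $M_i$ equal and positive, as required.
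\end{proof}

We will use one compactness fact. If a standard sum satisfies $P\le Q$ on $\R$, then $w_j\phi(0)\le P(-u_j)\le1$. Given a sequence of such $N$-term sums, we can pass to a subsequence along which each $w_j$ converges and each $u_j$ converges in $[0,\infty]$. The pointwise limit is again an $N$-term standard sum below $Q$, with some weights possibly zero.

\begin{lemma}\label{Lem:dom}
Let $I$ be $[0,\infty)$ or $\R$, and let $\gamma\ge0$. Let $S$ be as in \textup{(\ref{EQ:S})}, with real weights and all $\beta_j\ge1/2$. If $S-\gamma\le Q$ on $I$, then there is an $N$-term standard sum $P$ with $S-\gamma\le P$ on $I$ and $P\le Q$ on $\R$.
\end{lemma}

\begin{proof}
Fix $[a,b]\subset I$ and $\varepsilon>0$, and choose $X$ so that $Q-Q_X<\varepsilon$ on $[a,b]$. Then $d=Q_X-S+\gamma+\varepsilon$ is positive on $[a,b]$. Apply Lemma~\ref{Lem:level} with $k=2$, and put $P=G\nu$. Since $f\ge0$, we have $P\le Q_X\le Q$ on $\R$.

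Suppose that $M>1$. The function
\[ f-d=S-P-(\gamma+\varepsilon) \]
is then positive somewhere in each of the $N+1$ intervals $[z_i,z_{i+1}]$. It is negative at $z_1,\dots,z_N$ and near $\pm\infty$. It thus changes sign at least $2N+2$ times, contrary to Lemma~\ref{Lem:heat}. Therefore $f\le d$, that is, $P\ge S-\gamma-\varepsilon$ on $[a,b]$. Now let $[a,b]$ exhaust $I$, let $\varepsilon\to0$, and use compactness.
\end{proof}

To obtain Theorem~\ref{Thm:order}, discard the terms of $S$ with zero weight. Each remaining term is at most $Q(x)\le e^{-x^2/2}$ for $x\ge0$, which forces $\beta_j\ge1/2$. Lemma~\ref{Lem:dom} with $\gamma=0$ now gives the theorem. Together with compactness, the theorem also shows that $\Delta_N$ is attained by a standard sum lying below $Q$ on $\R$.

\subsection{Proof of Theorem~\ref{Thm:rate}}
Let $K$ be the compact self-adjoint operator on $L^2(0,\infty)$ with kernel $\phi(x+u)$. Let $\sigma_0\ge\sigma_1\ge\cdots$ be its singular values, so that $\sigma_n$ is the distance from $K$ to the operators of rank at most $n$. Let $E_n$ be the least uniform error in approximating $e^{-y}$ on $[0,\infty)$ by real rational functions whose numerator and denominator have degree at most $n$. We quote two results.

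The first is Aptekarev's refinement~\cite{Aptekarev} of the theorem of Gonchar and Rakhmanov~\cite{Gonchar}:
\begin{equation}\label{EQ:Halphen}
E_n=(2+o(1))\,H^{n+1/2}.
\end{equation}
The second is the error bound for balanced truncation~\cite{GCP,Guiver}. Suppose that $h\in L^1(0,\infty)$ is real, with Laplace transform $T$, and that the operator with kernel $h(x+u)$ has summable singular values $s_0\ge s_1\ge\cdots$. Then for each $n$ there is a real rational function $T_n$ of degree at most $n$ such that
\begin{equation}\label{EQ:BT}
\sup_{\omega\in\R}|T(i\omega)-T_n(i\omega)|\le2\sum_{k\ge n}s_k.
\end{equation}
(The truncation is real because the singular vectors can be taken real. If $s_n$ is a repeated value, one truncates before its first occurrence, since the published bound counts each distinct value once.)

\begin{lemma}\label{Lem:sigma}
We have $\sigma_n=O(H^n)$, and $\sigma_n\ge0.258\,H^{n+1/2}$ for all large $n$.
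\end{lemma}

\begin{proof}
Let $r$ be a best approximant for $E_n$. The function $r(\omega^2/2)$ is even and bounded on $\R$, so it has at most $n$ poles in each half-plane. It is therefore a constant plus the Fourier transform of an integrable function $g$, and on $(0,\infty)$ this $g$ is an exponential polynomial of total multiplicity at most $n$. Hence the kernel $g(x+u)$ has rank at most $n$.

Up to a reflection, the operator with kernel $(\phi-g)(x+u)$ is the part of the Fourier multiplier $e^{-\omega^2/2}-r(\omega^2/2)$ that maps $L^2(-\infty,0)$ to $L^2(0,\infty)$. The constant contributes nothing to this part. The multiplier has norm at most $E_n$, so $\sigma_n\le E_n=O(H^n)$.

We may now apply (\ref{EQ:BT}) with $h=\phi$. Here $T(i\omega)+T(-i\omega)=e^{-\omega^2/2}$, and $T_n(i\omega)+T_n(-i\omega)$ is a real rational function of $\omega^2$ of degree at most $n$. Hence $E_n\le4\sum_{k\ge n}\sigma_k$. By (\ref{EQ:Halphen}),
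\[ \sigma_n\ge\frac{E_n}{4}-\sum_{k>n}E_k=\Bigl(\frac12-\frac{2H}{1-H}+o(1)\Bigr)H^{n+1/2}, \]
and $\frac12-\frac{2H}{1-H}=0.2587\ldots$.
\end{proof}

The next two lemmas use the identity
\begin{equation}\label{EQ:rot}
\phi(s)\,\phi(t)=\phi\Bigl(\frac{s+t}{\sqrt2}\Bigr)\,\phi\Bigl(\frac{s-t}{\sqrt2}\Bigr).
\end{equation}

\begin{lemma}\label{Lem:converse}
For all $N\ge1$, we have $\Delta_N\ge\sigma_N^2$.
\end{lemma}

\begin{proof}
By (\ref{EQ:rot}), the kernel of $K^2$ is
\[ \int_0^\infty\phi(x+u)\phi(y+u)\,du=\phi_2(x-y)\,Q\Bigl(\frac{x+y}{\sqrt2}\Bigr). \]
Let $P$ be a standard sum that attains $\Delta_N$. Again by (\ref{EQ:rot}),
\[ \phi_2(x-y)\,P\Bigl(\frac{x+y}{\sqrt2}\Bigr)=\sum_{j=1}^N\frac{w_j}{\sqrt2}\,\phi\Bigl(x+\frac{u_j}{\sqrt2}\Bigr)\phi\Bigl(y+\frac{u_j}{\sqrt2}\Bigr), \]
which is a kernel of rank at most $N$. For $x,y\ge0$, the two kernels differ by at most $\Delta_N\phi_2(x-y)$. Since $\phi_2$ has integral one, the corresponding operators differ in norm by at most $\Delta_N$. The singular value of $K^2$ with index $N$ is $\sigma_N^2$, and the lemma follows.
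\end{proof}

For the upper bound we use an auxiliary function whose peaks alternate in sign. Given $N$ and $X$, apply Lemma~\ref{Lem:level} with $k=1$, $[a,b]=[0,X]$, and $d=1$, and put $P=G\nu$. Then $f=Q_X-P$ satisfies $|f|\le M$ on $[0,X]$, and there are points
\begin{equation}\label{EQ:alt}
0\le y_0<z_1<y_1<\dots<z_{2N}<y_{2N}\le X, \quad f(y_i)=(-1)^iM, \quad f(z_i)=0.
\end{equation}
We have $M=f(y_0)\le Q(y_0)$, and $f>0$ on $(-\infty,0]$. Therefore
\begin{equation}\label{EQ:size}
M\le\tfrac12, \qquad P\le1 \ \text{ on } (-\infty,0], \qquad w_j\le\sqrt{2\pi}.
\end{equation}
Since $f>0$ on $[X,\infty)$ too, we have $P-M\le Q$ on $[0,\infty)$. Lemma~\ref{Lem:dom} then gives an $N$-term standard sum between $P-M$ and $Q$ on $[0,\infty)$. Its distance below $Q$ is at most $2M+Q(X)$ on $[0,X]$, and at most $Q(X)$ beyond $X$. Hence
\begin{equation}\label{EQ:DM}
\Delta_N\le2M+Q(X).
\end{equation}

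\begin{lemma}\label{Lem:square}
For all $N\ge1$, we have $\Delta_N^2\le16\,\Delta_{2N-1}$.
\end{lemma}

\begin{proof}
The idea is that $f^2$ oscillates twice as often as $f$ and, after rescaling, is again the image of a measure under $G$. By (\ref{EQ:rot}),
\[ \phi\Bigl(\frac x{\sqrt2}+u\Bigr)\phi\Bigl(\frac x{\sqrt2}+v\Bigr)=\phi\Bigl(x+\frac{u+v}{\sqrt2}\Bigr)\phi\Bigl(\frac{u-v}{\sqrt2}\Bigr). \]
Expanding $f^2=Q_X^2+P^2-2Q_XP$ therefore gives
\[ f(x/\sqrt2)^2=G\bigl(\mu_+-2\rho(s)\,ds\bigr)(x). \]
Here $\mu_+$ is a nonnegative measure on $[0,\infty)$ that comes from the two squares. The density $\rho$ comes from the cross term, through the substitution $s=(u+u_j)/\sqrt2$. It vanishes for $s<0$, and for $s\ge0$ we have, by (\ref{EQ:size}),
\[ 0\le\rho(s)\le\sqrt2\sum_jw_j\,\phi(s-\sqrt2\,u_j)\le\sqrt2\sum_jw_j\,\phi\Bigl(\frac s{\sqrt2}-u_j\Bigr)=\sqrt2\,P\Bigl(-\frac s{\sqrt2}\Bigr)\le\sqrt2. \]

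Let $G\nu^*$ be a standard sum that attains $\Delta_{2N-1}$, with atoms at $u_1^*,\dots,u_{2N-1}^*\ge0$. Suppose that $\Delta_{2N-1}<M^2/4$, and choose $\eta$ strictly between these two numbers. Then $\eta<1/16$. Consider
\[ F(x)=Q(x)-G\nu^*(x)+\tfrac14f(x/\sqrt2)^2-\eta. \]
By (\ref{EQ:alt}), $F$ is positive at the $2N+1$ points $\sqrt2\,y_i$ and negative at the $2N$ points $\sqrt2\,z_i$. So it has at least $4N$ zeros.

On the other hand, $F=G\mu$ for
\[ \mu=\ell_{[0,\infty)}+\tfrac14\mu_+-\tfrac12\rho(s)\,ds-\eta\,\ell_\R-\nu^*. \]
This measure is negative on $(-\infty,0)$. On $[0,\infty)$ it is nonnegative apart from the atoms of $\nu^*$, because $1-\sqrt2/2-1/16>0$. Lemma~\ref{Lem:sign}, with $p(s)=s\prod_j(s-u_j^*)^2$, allows at most $4N-1$ zeros. This is a contradiction.

Thus $M\le2\sqrt{\Delta_{2N-1}}$ for every $X$. Substituting in (\ref{EQ:DM}) and letting $X\to\infty$ completes the proof.
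\end{proof}

\begin{lemma}\label{Lem:root}
We have $\Delta_N=O(N^3H^{2N})$.
\end{lemma}

\begin{proof}
Take $X=3\sqrt N$. Then $Q(X)\le e^{-9N/2}\le H^{2N}$, so by (\ref{EQ:DM}) it suffices to bound $M$.

Split $\lambda=\ell_{[0,X]}-\nu$ into $2N+1$ pieces $\lambda_0,\dots,\lambda_{2N}$. These are the $N$ atoms $-w_j\delta_{u_j}$ and the Lebesgue measures on the $N+1$ intervals into which the $u_j$ cut $[0,X]$. We claim that
\begin{equation}\label{EQ:Bern}
\max_{[0,X]}|G\mu|\ge M \quad\text{whenever}\quad \mu=\sum_it_i\lambda_i \ \text{ and } \ \max_i|t_i|=1.
\end{equation}
We may assume that $t_r=1$ for some $r$. If (\ref{EQ:Bern}) fails, then $G(\lambda-\mu)=f-G\mu$ alternates in sign at $y_0,\dots,y_{2N}$, so it has at least $2N$ zeros. In $\lambda-\mu=\sum_i(1-t_i)\lambda_i$, all coefficients are nonnegative and the piece $\lambda_r$ is absent.

Start from the polynomial $\prod_j(u-u_j)^2$. If $\lambda_r$ is the atom at $u_j$, remove the factor $(u-u_j)^2$. If $\lambda_r$ lies on an interval, remove one factor $u-u_j$ for each endpoint $u_j$ of that interval. With a suitable overall sign, the resulting polynomial $p$ vanishes at the remaining atoms and is nonnegative on the remaining intervals. So $p\cdot(\lambda-\mu)\ge0$. Since $\deg p\le2N-1$, this contradicts Lemma~\ref{Lem:sign}, and (\ref{EQ:Bern}) is proved.

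We next approximate $\phi(x+u)$ uniformly on $[0,X]^2$ by a kernel of rank at most $2N$. Let
\[ \theta(t)=\phi(0)\sum_{k<54N}\frac{(-t^2/2)^k}{k!}, \]
a polynomial of degree less than $m=108N$. On $[0,2X]$ we have $t^2/2\le18N$, so
\[ |\phi(t)-\theta(t)|\le\frac{(18N)^{54N}}{(54N)!}\le(e/3)^{54N}\le e^{-5N}. \]
The self-adjoint operator on $L^2(0,X)$ with kernel $\theta(x+u)$ is thus within $Xe^{-5N}$ of the compression of $K$ to $L^2(0,X)$. Remove from its spectral expansion the $2N$ terms whose eigenvalues have the largest modulus. What remains is an operator of norm at most $\sigma_{2N}+Xe^{-5N}$, whose kernel $R(x,u)$ is a polynomial of degree less than $m$ in each variable.

Expansion in Legendre polynomials shows that evaluation at any point of $[0,X]$ has norm at most $m/\sqrt X$ on the polynomials of degree less than $m$ in $L^2(0,X)$. Using this in each variable gives
\[ |R(x,u)|\le\frac{m^2}{X}\bigl(\sigma_{2N}+Xe^{-5N}\bigr). \]
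By Lemma~\ref{Lem:sigma} and the inequality $e^{-5}<H^2$, we obtain polynomials $g_i$ and $h_i$ such that
\[ \Bigl|\phi(x+u)-\sum_{i=1}^{2N}g_i(x)h_i(u)\Bigr|=O(N^2H^{2N}) \quad\text{uniformly on } [0,X]^2. \]

Finally, choose $t_0,\dots,t_{2N}$, with $\max_i|t_i|=1$, so that $\mu=\sum_it_i\lambda_i$ annihilates $h_1,\dots,h_{2N}$. By (\ref{EQ:size}), the total variation of $\mu$ is at most $X+\sqrt{2\pi}\,N=O(N)$. So (\ref{EQ:Bern}) gives $M=O(N^3H^{2N})$.
\end{proof}

The two inequalities of Theorem~\ref{Thm:rate} now follow.

\medskip

\noindent\textbf{Part 1:} $\Delta_N\ge CH^{2N}$

By Lemmas~\ref{Lem:sigma} and~\ref{Lem:converse}, for all large $N$,
\[ \Delta_N\ge(0.258)^2H^{2N+1}\ge H^{2N}/140. \]
The sequence $\Delta_N$ is nonincreasing, so all of its terms are positive. A smaller constant therefore covers the finitely many remaining $N$.

\medskip

\noindent\textbf{Part 2:} $\Delta_N\le16H^{2N-2}$

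The case $N=1$ is trivial. For $n\ge1$, put $b_n=\Delta_{n+1}/16$. Lemma~\ref{Lem:square}, with $N=n+1$, says that $b_n^2\le b_{2n}$. Iterating gives
\[ b_n\le(b_{2^jn})^{2^{-j}} \quad\text{for every } j\ge0. \]
By Lemma~\ref{Lem:root}, the upper limit of the right side as $j\to\infty$ is at most $H^{2n}$. Hence $\Delta_{n+1}\le16H^{2n}$.

\medskip

This completes the proof of Theorem~\ref{Thm:rate}.

\begin{remark}\label{Rem:centered}
Moving the centers is essential for geometric convergence. Suppose that all $c_j=0$ and that $|Q-S|\le\delta$ on $[0,\infty)$. The Laplace transform of $Q(\sqrt{2t})$ is $(1-(1+z)^{-1/2})/(2z)$, and that of $S(\sqrt{2t})$ is $\sum_j\alpha_j/(z+2\beta_j)$. These differ by at most $\delta/z$ for $z>0$. Putting $y=1/(1+z)$, we obtain a rational function of degree at most $N$ that is within $2\delta$ of $\sqrt y$ on $[0,1]$. By Stahl's theorem~\cite{Stahl}, the least error of such a function is $(8+o(1))e^{-\pi\sqrt{2N}}$. Hence $\delta\ge(4+o(1))e^{-\pi\sqrt{2N}}$.
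\end{remark}

\begin{remark}
If all orders are at least $1/2$, then negative weights and two-sided errors do not improve the rate. Indeed, if such a sum satisfies $|Q-S|\le\delta$ on $[0,\infty)$, then Lemma~\ref{Lem:dom} with $\gamma=\delta$ gives $\Delta_N\le2\delta$. Sums with orders below $1/2$ cannot be lower bounds with positive weights, and we make no claim about their accuracy as approximations.
\end{remark}

\end{document}
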